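\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\boldsymbol M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Hm}{\mathcal H^{m-2}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The possible rates of convergence of intrinsic Fr\'echet means of smooth densities on compact Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the polynomial rates at which the sample Fr\'echet mean can converge when the observations have a smooth density, with a unique mean, on a compact Riemannian manifold. Either the central limit theorem holds at the rate $n^{-1/2}$, or the error is at least of order $n^{-1/4}$. This lower bound is attained by a positive real-analytic density on the flat Klein bottle. Every compact manifold of dimension at least three carries a single smooth metric for which all the rates $n^{-\beta}$, $0<\beta\le1/4$, occur with smooth, though not everywhere positive, densities. We also prove a third-order expansion of the Fr\'echet function for densities which are $C^2$ near the cut locus, with no assumption on the structure of the cut locus. It contains a non-negative term of the type $|u|^3$, which is an integral over a set of co-dimension two consisting of points reached by at least four minimal geodesics. The expansion tells exactly when the lower bound is attained.
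\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution on a Riemannian manifold is a minimiser of the Fr\'echet function, that is, of the expected squared distance. The growth of this function near its minimum governs the accuracy of the sample mean. On a compact manifold the squared distance is singular along the cut locus, so it is not evident which kinds of growth a smooth density can produce. This paper is concerned with that question.

Central limit theorems (CLTs) for intrinsic means go back to Bhattacharya and Patrangenaru \cite{BP2}, and Bhattacharya and Lin \cite{BL} admitted a small amount of mass near the cut locus. Hotz, Le and Wood \cite{HLW} allowed a continuous density there. They found that the part of the cut locus of co-dimension one lowers the Hessian of the Fr\'echet function by an explicit term, as Hotz and Huckemann \cite{HH} had observed on the circle. Their CLT has two geometric assumptions, which Qiu, Yao and Yu \cite{QYY} have since shown to be automatic. It also assumes that the Hessian is non-singular.

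When the Hessian is singular, \cite[Section 2.2]{HLW} anticipates a slower rate, determined by the smoothness of the distribution. Such behaviour is called smeariness. Eltzner and Huckemann \cite{EH} obtained the rate $n^{-1/6}$ on spheres; see also Eltzner \cite{E} and Pal \cite{Pal}. The rate $n^{-1/4}$ occurs on the circle when the density has a corner at the antipode \cite{HH}, and Nakabayashi \cite{N}, who derives limit laws from the local form of the Fr\'echet function, obtains it on a flat torus. These spaces are all homogeneous, and on a homogeneous space a smooth density has a smooth Fr\'echet function, which cannot grow like $|u|^3$. For a general compact manifold, \cite{QYY} gives a continuous Hessian. We know of no earlier description of the next term.

Our aims are (i) to bound from below the error of the sample mean when the CLT of \cite{HLW} fails; (ii) to show by examples that the bound is the only constraint on the exponent; and (iii) to identify the geometry responsible. For smooth densities in dimension at least three, the exponents that occur form the set $(0,\frac14]\cup\{\frac12\}$. The exponent $\frac14$ comes from a second non-standard term. It lives in co-dimension two, its sign is opposite to that of the term in \cite{HLW}, and it persists for real-analytic metrics and densities.

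Section 2 states the four theorems, whose proofs occupy Sections 3 to 6.

\section{Main Results}

\subsection{Lower bound and examples}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge2$ and with distance $\rho$. For a probability measure $\mu$ on $\M$ put
\[
F_\mu(x)=\int_{\M}\rho(x,y)^2\dd\mu(y).
\]
Write $\C_x$ for the cut locus of $x$. We use two assumptions:
\begin{enumerate}
\item[(i)] $F_\mu$ has a unique minimiser $x_0$;
\item[(ii)] on a neighbourhood of $\C_{x_0}$, $\mu$ has a $C^2$ density $\psi$ with respect to volume.
\end{enumerate}
Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and let $\hat\xi_n$ be any measurable choice of minimiser of $F_n=n^{-1}\sum_{i\le n}\rho(\cdot,\xi_i)^2$. Then $\hat\xi_n\to x_0$ almost surely \cite[Proposition 1]{HLW}. Let $V_0$ be the covariance of $\exp_{x_0}^{-1}(\xi_1)$ and let $\Psi_\mu$ be half the Hessian of $F_\mu$ at $x_0$. By \cite{HLW,QYY}, if $\Psi_\mu$ is non-singular then
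\begin{equation}\label{clt}
\sqrt n\exp_{x_0}^{-1}(\hat\xi_n)\overset d\to\mathfrak N_m(0,\Psi_\mu^{-1}V_0\Psi_\mu^{-1}).
\end{equation}

For $y\ne x_0$, let $\Theta(y)\subset\T_y(\M)$ be the set of terminal velocities of the unit speed minimal geodesics from $x_0$ to $y$. For $\theta\in\Theta(y)$, let $\iota(\theta)\in\T_{x_0}(\M)$ be the corresponding initial velocity. Define
\[
\Sigma=\{y:\ \Theta(y)\text{ has at least four points and lies on a circle}\}.
\]
This set is countably $(m-2)$-rectifiable (see Section 3.3). We write $\Hm$ for Hausdorff measure, which is counting measure if $m=2$.

\begin{theorem}\label{t1}
Assume (i) and (ii). Then $F_\mu$ has a Lipschitz Hessian near $x_0$, and
\begin{equation}\label{expansion}
F_\mu(\exp_{x_0}u)=F_\mu(x_0)+\langle\Psi_\mu u,u\rangle+P_\mu(u)+K_\mu(u)+o(|u|^3),
\end{equation}
where $P_\mu$ is odd, $K_\mu$ is even, and both are continuous and positively homogeneous of degree three. Moreover,
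\begin{equation}\label{K}
K_\mu(u)=\int_\Sigma\rho(x_0,y)\,\kappa(y,u)\,\psi(y)\dd\Hm(y),
\end{equation}
where $\kappa\ge0$ is defined in \eqref{kappa} below and does not depend on $\mu$. For each $u$ and $\Hm$-almost every $y\in\Sigma$, we have $\kappa(y,u)=0$ if and only if $\theta\mapsto\langle\iota(\theta),u\rangle$ is the restriction to $\Theta(y)$ of an affine function.
\end{theorem}

The lower bound, and the criterion for it to be attained, are as follows.

\begin{theorem}\label{t2}
Assume (i) and (ii), that $V_0$ is non-singular and that $\Psi_\mu$ is singular.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\mathbb P\{\rho(x_0,\hat\xi_n)\le\epsilon n^{-1/4}\}\le C\epsilon^2.
\]
\item[(b)] We have $\rho(x_0,\hat\xi_n)=O_p(n^{-1/4})$ if and only if $K_\mu(e)>|P_\mu(e)|$ for every non-zero $e\in\ker\Psi_\mu$. In particular, this requires $\Hm(\Sigma)>0$.
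\end{enumerate}
\end{theorem}

No further smoothness can improve the exponent in (a).

\begin{theorem}\label{t3}
Let $\M$ be the flat Klein bottle, the quotient of $\R^2$ by the maps $(a,b)\mapsto(a+2\pi,-b)$ and $(a,b)\mapsto(a,b+2\pi)$. The positive density
\[
\psi(a,b)=\frac{1+\frac12\cos a+\alpha\cos b}{4\pi^2},\qquad\alpha=\frac{\pi^2}{6(\pi^2+2)},
\]
has the unique Fr\'echet mean $x_0=(0,0)$, and
\[
n^{1/4}\exp_{x_0}^{-1}(\hat\xi_n)\overset d\to\left(0,\ \sgn(X)\sqrt{\frac{3\pi(\pi^2+2)}{\pi^2+3}\,|X|}\right),
\qquad X\sim\mathfrak N_1\Big(0,\frac{\pi^2}3-2\alpha\Big).
\]
\end{theorem}

There are also no further gaps.

\begin{theorem}\label{t4}
Every compact connected smooth manifold without boundary of dimension $m\ge3$ has a smooth Riemannian metric and a point $x_0$ with the following property. For each $\beta\in(0,\frac14]$ there is a $C^\infty$ probability density with unique Fr\'echet mean $x_0$ for which
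\[
n^\beta\exp_{x_0}^{-1}(\hat\xi_n)\overset d\to\sgn(X)\,|X|^{2\beta}e,
\]
where $X$ is standard normal and $e\in\T_{x_0}(\M)$ is non-zero.
\end{theorem}

\begin{corollary}
Fix a manifold as in Theorem \ref{t4} and let $\beta>0$. There exist a smooth metric and a smooth density with a unique mean $x_0$, such that $n^\beta\exp_{x_0}^{-1}(\hat\xi_n)$ has a limit law other than the point mass at $0$, if and only if $\beta\in(0,\frac14]\cup\{\frac12\}$.
\end{corollary}

Indeed, $V_0$ is non-singular when $\mu$ has a density, so necessity follows from \eqref{clt} and Theorem \ref{t2}(a). Sufficiency follows from Theorem \ref{t4} and from \eqref{clt} for a density concentrated in a small ball.

\subsection{Discussion of assumptions}

Theorems \ref{t1} and \ref{t2} allow conjugate points, and points reached by infinitely many minimal geodesics. Away from $\C_{x_0}$ the measure is arbitrary. Some smoothness in (ii) is needed for a gap. On the unit circle $F_\mu''(s)=2-4\pi\psi(\pi+s)$, so a H\"older density can give growth $|s|^p$ with $2<p<3$, and by taking products the same is true on a torus.

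Theorem \ref{t2} concerns the sample mean under one fixed law. It is thus of a different kind from the minimax bounds of Hundrieser, Eltzner and Huckemann \cite{HEH}. The densities in Theorem \ref{t4} vanish on an open set. We do not determine the full set of exponents for strictly positive densities, nor for surfaces.

\subsection{The expression of $K_\mu$}

Fix $y\in\Sigma$, write $\Theta=\Theta(y)$, and let $\Pi\subset\T_y(\M)$ be the two-dimensional subspace parallel to the circle containing $\Theta$. For small $h>0$, an \emph{$h$-subdivision} consists of the following choices.

Cut the circle into closed arcs of lengths between $h$ and $3h$, at points outside the boundary of $\Theta$ in the circle. This is possible because that boundary is nowhere dense. Number the arcs which meet $\Theta$ cyclically from $1$ to $k$, where $k\ge4$, and let $\Theta_i$ be the part of $\Theta$ in the $i$th arc. By the choice of cuts, $\Theta_i$ is the closure of its intersection with the open arc. Next, triangulate the polygon with vertices $1,\dots,k$: draw any diagonal, and then repeatedly split each remaining chain of consecutive vertices at a middle vertex. This takes $O(\log k)$ rounds.

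For $t\in\R^k$ put
\begin{equation}\label{W}
W(t)=\min_it_i-\sum_{\text{triangles }J}\min_{i\in J}t_i+\sum_{\text{diagonals }J}\min_{i\in J}t_i.
\end{equation}
This function is Lipschitz, positively homogeneous, and unchanged when a constant is added to all the $t_i$. The use of inclusion--exclusion along a triangulation is borrowed from Naiman and Wynn \cite{NW}. Call $t$ \emph{unimodal} if $\min(t_a,t_c)<\max(t_b,t_d)$ whenever $a,b,c,d$ are distinct and in cyclic order. This is an open condition.

\begin{lemma}\label{l1}
(a) $W\ge0$, and $W(t)=0$ if $t$ is unimodal.

(b) If the diagonal $ac$ of the triangulation separates $b$ from $d$, then $W(t)\ge\{\min(t_a,t_c)-\max(t_b,t_d)\}_+$, with equality when $k=4$.

(c) For non-zero $v\in\Pi$, the vector $(\min_{\theta\in\Theta_i}\langle\theta,v\rangle)_{i\le k}$ is unimodal.
\end{lemma}

\begin{proof}
For $l\ge\min t_i$, the triangles and diagonals which meet $I_l=\{i:t_i\le l\}$ form a subforest of the dual tree of the triangulation. If it has $N_l$ components, then $W(t)=\int_{\min t_i}^\infty(N_l-1)\dd l$. If $t$ is unimodal, then $I_l$ is a cyclic interval and $N_l=1$. If $I_l$ contains $b$ and $d$ but neither $a$ nor $c$, then $N_l\ge2$. For $k=4$ this is the only disconnected case, and $N_l=2$. This proves (a) and (b).

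For (c), let $t$ be the given vector and $l=\max(t_b,t_d)$. The arc $\{\langle\theta,v\rangle\le l\}$ meets the arcs $b$ and $d$. Hence $\langle\theta,v\rangle<l$ throughout one of the open arcs $a$ and $c$, and that open arc contains a point of $\Theta$.
\end{proof}

For a continuous function $g$ on $\Theta$ put
\[
I(g)=\int_\Pi W\Big(\big(\min_{\theta\in\Theta_i}\{\langle\theta,v\rangle+g(\theta)\}\big)_{i\le k}\Big)\dd v.
\]
By Lemma \ref{l1} the integrand is non-negative and compactly supported. Also $I(sg)=s^3I(g)$ for $s\ge0$. We define
\begin{equation}\label{kappa}
\kappa(y,u)=\lim_{h\to0}\{I(g)+I(-g)\},\qquad g(\theta)=-\langle\iota(\theta),u\rangle.
\end{equation}
It is part of Theorem \ref{t1} that, for each $u$ and almost every $y\in\Sigma$, the limit exists and is independent of the subdivisions.

Suppose that $\Theta=\{\theta_1,\dots,\theta_4\}$ in cyclic order, and let $A_i$ be the area of the triangle formed by the three points other than $\theta_i$. With the diagonal $13$, Lemma \ref{l1}(b) shows that $I(g)$ is the volume of the set of $(v,l)\in\Pi\times\R$ where the four functions $\chi_i=(-1)^i\{l-\langle\theta_i,v\rangle-g(\theta_i)\}$ are non-negative. The sum $\sum A_i\chi_i$ is the constant $\Delta=-\sum(-1)^iA_ig(\theta_i)$, and $(\chi_1,\chi_2,\chi_3)$ has Jacobian $2A_4$. So $I(g)=\Delta_+^3/(12A_1A_2A_3A_4)$, and
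\begin{equation}\label{four}
\kappa(y,u)=\frac{\big|\sum_{i=1}^4(-1)^iA_i\langle\iota(\theta_i),u\rangle\big|^3}{12A_1A_2A_3A_4}.
\end{equation}

\subsection{Two examples of $K_\mu$}

$(a)$ Homogeneous spaces. Every $u$ is the value at $x_0$ of a Killing field $X$, and $\langle\iota(\theta),u\rangle=\langle\theta,X(y)\rangle$ is linear in $\theta$. Hence $K_\mu=0$. This covers the spheres, tori and projective spaces considered in \cite{HLW}.

\vskip6pt
$(b)$ The Klein bottle of Theorem \ref{t3}. Here $\Sigma$ is the single point $y=(\pi,\pi)$, at distance $\sqrt2\pi$, and $\Theta(y)$ is a square with $A_i=1$. The gluing reverses the second coordinate of two of the four velocities, so the sum in \eqref{four} is $\pm2\sqrt2\,u_2$. Thus
\begin{equation}\label{KK}
K_\mu(u)=\frac{8\pi}3\,\psi(\pi,\pi)\,|u_2|^3.
\end{equation}
As $u_2$ leaves $0$, the vertex of degree four in the cut locus splits into two of degree three. Cut loci of flat Klein bottles are described by Davis and Recio-Mitter \cite{DR}.

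\section{Proof of Theorem 1}

\subsection{Localisation}

Mass at a positive distance from $\C_{x_0}$ contributes a function which is smooth near $x_0$. By a partition of unity, it suffices to expand $\int\rho(x,y)^2\psi(y)\dd\vol(y)$ for $\psi$ supported near a given $y_*\in\C_{x_0}$.

Let $S$ be the geodesic sphere about $y_*$ of a radius $R$ less than a quarter of the injectivity radius. Near $(x_0,y_*)$ we have $\rho(x,y)=\min_{z\in S}\{\rho(x,z)+\rho(z,y)\}$. At $(x_0,y_*)$ the minimisers are interior points of minimal geodesics from $x_0$, where $\rho$ is smooth. So, for $(x,y)$ near $(x_0,y_*)$, all minimisers lie in a compact set $Z_*\subset S$ on which $\rho(x,z)$ agrees with a smooth positive function $f(x,z)$ defined for all $z\in S$.

For a unit vector $e$ and a small vector $u_0$, put $x_s=\exp_{x_0}(u_0+se)$ and
\[
\phi(s,z,y)=f(x_s,z)+\rho(z,y),\quad\theta(z,y)=\nabla_y\rho(z,y),\quad g(z)=\partial_sf(x_s,z)|_{s=0}.
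\]
For $y$ near $y_*$, the map $\theta(\cdot,y)$ is a diffeomorphism from $S$ to the unit sphere, with uniform bounds. For a non-empty compact $Z\subset S$ put
\[
d_Z(s,y)=\min_{z\in Z}\phi(s,z,y),\qquad U_Z(s)=\int d_Z(s,y)^2\psi(y)\dd\vol(y),
\]
and call the minimisers \emph{active} at $(s,y)$. Where $d_Z(s,\cdot)$ is differentiable, hence for almost every $y$, there is just one active point $z_s(y)$, and $\nabla d_Z=\theta(z_s(y),y)$. Define
\begin{align*}
\epsilon_Z(y)&=\inf_{\ell\text{ affine}}\ \max\{|g(z)-\ell(\theta(z,y))|:z\text{ active at }(0,y)\},\\
R_Z(s;\psi)&=s^{-3}\{U_Z(s)-U_Z(0)-sU_Z'(0)-\tfrac12s^2U_Z''(0)\},
\end{align*}
and $\|\psi\|_r=\sum_{j\le2}r^j\sup|D^j\psi|$. The function $\epsilon_Z$ is upper semicontinuous.

\begin{proposition}\label{p1}
There are a ball $B$ centred at $y_*$ and constants $C,r_0>0$, independent of $Z$, $e$ and $u_0$, such that the following hold for $\psi\in C^2_c(B)$.
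\begin{enumerate}
\item[(a)] $U_Z$ is $C^{2,1}$ near $0$. If $\psi$ is supported in a ball of radius $r\le r_0$, then $|U_Z'''(s)|\le Cr^{m-2}\|\psi\|_r$ for almost every $|s|\le r$.
\item[(b)] There is a measure $\Lambda_Z$ on $B$, independent of $\psi$, which gives mass at most $Cr^{m-2}$ to each ball of radius $r\le r_0$ and satisfies
\[
\limsup_{s,s'\to0}|R_Z(s;\psi)-R_Z(s';\psi)|\le C\int\epsilon_Z|\psi|\dd\Lambda_Z.
\]
\end{enumerate}
\end{proposition}

Uniformity in $Z$ is what will allow us to treat conjugate points.

\subsection{Proof of Proposition 1}

We follow the geodesics leaving each $z$ until $z$ ceases to be active. The stopping time is an analogue of the cut time, whose Lipschitz continuity is due to Itoh and Tanaka \cite{IT} and Li and Nirenberg \cite{LN}. We control it by dividing a two-point function by a squared distance, as Brendle \cite{Br} does for the inscribed radius.

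\vskip6pt\noindent\textbf{Step 1}. \textit{An integral representation.}
Let $\nu_z$ be the inward unit normal of $S$. For $p\in\T_z(S)$ put
\[
Y(s,z,p,t)=\exp_z\big\{t\big(q+\sqrt{1-|q|^2}\,\nu_z\big)\big\},\qquad q=p+\nabla_zf(x_s,z)-\nabla_zf(x_s,z)|_{s=0}.
\]
Restrict to $|p|\le\eta$, $|t-R|\le3\eta$ and $|s|\le s_0$, where first $\eta$ and then $s_0$ are small. The map $(p,t)\mapsto Y$ is a system of polar coordinates about $z$, with smooth positive Jacobian $j$. Choose a ball $B'$ about $y_*$ which, for every $(s,z)$, lies in the image of $\{|p|<\eta,\ |t-R|<\eta\}$. Let $B$ have half its radius.

For $z'\in S$ consider $N(s,t)=\phi(s,z',Y)-\phi(s,z,Y)$. It vanishes at $z'=z$, and by the choice of $q$ its $z'$-gradient there does not depend on $(s,t)$. So its first and second derivatives in $(s,t)$ are $O(\rho(z,z')^2)$. On the other hand,
\[
\partial_tN=-\tfrac12|\theta(z',Y)-\theta(z,Y)|^2\le-C^{-1}\rho(z,z')^2.
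\]
For $z'\ne z$, the set $\{N\ge0\}$ is therefore a subgraph in $t$. The part of its boundary inside our rectangle is a graph whose first two derivatives are bounded independently of $z$, $z'$ and $p$.

Suppose first that $Z$ is finite. For $z\in Z$, let $c(s)$ be the largest $t\in[R-3\eta,R+3\eta]$ for which $z$ is active at $(s,Y)$, or $R-3\eta$ if there is none. Taking the minimum over $z'$ shows that $c$ is $C_0$-Lipschitz, and that $c''\le C_0$ as a distribution wherever $c>R-3\eta$, for a uniform $C_0$. Take $C_0s_0<\eta/2$. Pairs $(z,p)$ with $c(0)<R-2\eta$ then never reach $B'$ while active, and we discard them.

The remaining \emph{labels} $(z,p,c)$ lie in a fixed compact space, in which $c$ carries the uniform norm and satisfies $|c'|\le C_0$ and $c''\le C_0$. Let $\omega$ be the image on this space of counting measure in $z$ times Lebesgue measure in $p$. For continuous $a$ with compact support in $S\times B'$,
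\begin{equation}\label{rep}
\int a(z_s(y),y)\dd\vol(y)=\int\!\!\int_{R-3\eta}^{c(s)}a(z,Y)\,j\dd t\dd\omega.
\end{equation}
The mass of $\omega$ is bounded independently of $Z$, because at $s=0$ the segments $R-3\eta\le t\le R-2\eta$ belonging to different $z$ fill essentially disjoint sets.

For general $Z$, take increasing finite subsets with dense union. The minima converge uniformly and, for each $s$, the active points converge for almost every $y$. So \eqref{rep} holds for a weak limit $\omega$ of the corresponding measures. For $\omega$-almost every label, $z$ is active at $(0,\bar y)$, where $\bar y=Y(0,z,p,c(0))$.

Let $B_r$ be a ball of small radius $r$ meeting $B$. Then
\begin{equation}\label{mass}
\omega\{\text{labels with }Y(s,z,p,t)\in B_r\text{ for some }|s|\le r,\ t\le c(s)\}\le Cr^{m-1}.
\end{equation}
Indeed, for such a label $Y(0,z,p,t)$ lies in the concentric ball $B_{Cr}$ for an interval of $t\le c(0)$ of length $r$. Now apply \eqref{rep} to a cut-off function of $B_{Cr}$.

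\vskip6pt\noindent\textbf{Step 2}. \textit{Proof of (a).}
Let $a=b(s,z,y)\psi(y)$, with $b$ smooth and $\psi$ supported in $B_r$. Put $A(s)=\int a(s,z_s(y),y)\dd\vol(y)$ and $\tilde a=a(s,z,Y)j$. By \eqref{rep}, as distributions in $s$,
\begin{equation}\label{A2}
A''=\int\Big\{\int_{R-3\eta}^{c}\tilde a_{ss}\dd t+2\tilde a_sc'+\tilde a_tc'^2+\tilde a\,c''\Big\}\dd\omega,
\end{equation}
where the last three terms are evaluated at $t=c(s)$. Each geodesic spends time at most $2r$ in $B_r$. By \eqref{mass}, the first three terms therefore contribute at most $Cr^{m-2}\|\psi\|_r$ for $|s|\le r$.

To bound the last term, take $a=\chi(y)\ge0$, a cut-off equal to $1$ on $B_r$, supported in $B_{2r}$, and with $\|\chi\|_r\le C$. For this choice $A$ is constant. So \eqref{A2} shows that the non-negative measure $\int\tilde\chi\,(C_0\dd s-c'')\dd\omega$ has density at most $Cr^{m-2}$ on $|s|\le r$. For the original $a$ we have $|\tilde a|\le C\|\psi\|_r\tilde\chi$, and hence
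\[
|A''|\le Cr^{m-2}\|\psi\|_r\qquad(|s|\le r).
\]
With $b=\partial_s(\phi^2)$ we have $A=U_Z'$, which proves (a). With $b=\partial_s\phi$ we see that $\int d_Z(s,\cdot)\psi\dd\vol$ is also $C^{2,1}$.

\vskip6pt\noindent\textbf{Step 3}. \textit{Proof of (b).}
We have $c'(0+)\le c'(0-)$, and $A$ is constant for $a=\chi(y)$. So $c'(0)$ exists for almost every label with $\bar y\in B'$. Restrict the non-negative measure
\[
s^{-2}\{c(0)+sc'(0)+C_0s^2-c(s)\}\,j(0,z,p,c(0))\dd\omega
\]
to these labels, and let $\lambda_s$ be its image under the map to $(z,\bar y)$. Taylor expansion of \eqref{rep} and dominated convergence give, as $s\to0$ from either side,
\begin{equation}\label{Ts}
T_s(a):=\frac{A(s)-A(0)-sA'(0)}{s^2}=\mathcal B(a)-\int a(0,z,y)\dd\lambda_s+o(1).
\end{equation}
Here, with everything evaluated at $s=0$,
\[
\mathcal B(a)=\int\Big\{\tfrac12\int_{R-3\eta}^{c}\tilde a_{ss}\dd t+\tilde a_sc'+\tfrac12\tilde a_tc'^2+C_0\tilde a\Big\}\dd\omega.
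\]

For $a=\chi(y)$ the left side of \eqref{Ts} is zero. Hence the $\lambda_s$ are locally bounded as $s\to0$, and all their vague limit points $\lambda$ have the same $y$-marginal $\Lambda_Z$, given by $\int\chi\dd\Lambda_Z=\mathcal B(\chi)$. By \eqref{mass}, $\Lambda_Z(B_r)\le Cr^{m-2}$. Disintegrate $\lambda$ into probability measures $\lambda^y$, which are carried by the points active at $(0,y)$.

Next take $a=\langle X(y),\theta(z,y)\rangle$, with $X$ a smooth vector field compactly supported in $B$. Then $A(s)=-\int d_Z(s,\cdot)\operatorname{div}X\dd\vol$, which is $C^2$ by Step 2, so $T_s(a)$ has a limit. Thus any two limit points $\lambda_1,\lambda_2$ satisfy $\int\theta\dd\lambda_1^y=\int\theta\dd\lambda_2^y$ for $\Lambda_Z$-almost every $y\in B$. It follows that $|\int g\dd\lambda_1^y-\int g\dd\lambda_2^y|\le2\epsilon_Z(y)$.

Finally take $a=\partial_s(\phi^2)\psi$, which equals $2d_Z(0,y)g(z)\psi(y)$ at $s=0$ for active $z$. We obtain
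\[
\limsup_{s,s'\to0}|T_s(a)-T_{s'}(a)|\le C\int\epsilon_Z|\psi|\dd\Lambda_Z.
\]
Since $R_Z(s;\psi)=\int_0^1\tau^2T_{\tau s}(a)\dd\tau$, this proves (b). \hfill$\square$

\subsection{Identification of the cubic term}

Take $Z=Z_*$ in Proposition \ref{p1}(a). In normal coordinates, the distributional derivatives $\partial_e^3F_\mu$ are bounded near $x_0$, uniformly in $e$. By polarisation, $F_\mu$ is $C^{2,1}$ there. From now on $u_0=0$ and $e$ is fixed, and we omit the subscript $Z_*$. The points active at $(0,y)$ correspond under $\theta(\cdot,y)$ to $\Theta(y)$, and on them $g=-\langle\iota(\theta),e\rangle$ by the first variation formula.

\vskip6pt\noindent\textbf{Step 1}. \textit{Reduction to a density on $\Sigma$.}
Let $s_n,s_n'\to0$ be sequences of constant signs $\sigma,\sigma'$. The functionals $R(s;\cdot)$ are uniformly bounded for the $C^2$ norm. So, along a subsequence, $R(s_n;\psi)-R(s_n';\psi)$ has a limit $D(\psi)$ for all $\psi\in C^2_c(B)$. By Proposition \ref{p1}(b), $D$ is a finite signed measure with $|D|\le C\epsilon\Lambda$, and $\Lambda\le C\Hm$.

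The set where the superdifferential of a semiconcave function has dimension at least $i$ is countably $(m-i)$-rectifiable \cite{AAC}. For $\rho(x_0,\cdot)$ the superdifferential is the convex hull of $\Theta(y)$. Hence $\Sigma$ is countably $(m-2)$-rectifiable, and the set where $\Theta(y)$ lies on no circle is $\Hm$-null. Up to three distinct unit vectors are always affinely independent, so $\epsilon(y)=0$ when $\Theta(y)$ has at most three points. Therefore
\[
D=\varpi\,\Hm|_{\Sigma\cap B}
\]
for a bounded function $\varpi$, which vanishes almost everywhere on $\{\epsilon=0\}$.

Fix a smooth radial bump $\chi\ge0$, supported in the unit ball of $\R^m$, whose integral over an $(m-2)$-dimensional subspace is $1$. By Lusin's theorem and the density theorems for rectifiable sets, almost every $y_0\in\Sigma\cap B$ has the following two properties.
\begin{itemize}
\item It is a point of $(m-2)$-density one of a compact set $E\subset\Sigma$ on which $y\mapsto\Theta(y)$ is continuous for the Hausdorff distance.
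\item In normal coordinates at $y_0$, the functions $\chi_r(y)=\chi(y/r)$ satisfy $r^{2-m}D(\chi_r)\to\varpi(y_0)$ as $r\to0$.
\end{itemize}
Fix such a point and put $\rho_0=\rho(x_0,y_0)$. We claim that, for every $h$-subdivision at $y_0$,
\begin{equation}\label{claim}
\big|\varpi(y_0)-2\rho_0\{\sigma I(\sigma g)-\sigma'I(\sigma'g)\}\big|\le C(y_0)\,h\log(1/h).
\end{equation}

\vskip6pt\noindent\textbf{Step 2}. \textit{Splitting the geodesics into groups.}
Identify $S$ with the unit sphere by $\theta(\cdot,y_0)$. Let $Z_i$ be the compact set of those $z\in Z_*$ which have a nearest point of the circle in the $i$th arc. Put $d_i=d_{Z_i}$ and $Z_J=\bigcup_{i\in J}Z_i$. Near $(0,y_0)$ we have $d=\min_id_i$, so by \eqref{W}
\begin{equation}\label{split}
d^2=w+\sum_{\text{triangles}}d_{Z_J}^2-\sum_{\text{diagonals}}d_{Z_J}^2,\qquad w=W(d_1^2,\dots,d_k^2).
\end{equation}

The function $g$ is smooth on the circle. If $\ell$ is an affine function which interpolates it at three distinct points $\theta_1,\theta_2,\theta_3$, then on the circle
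\[
|g(\theta)-\ell(\theta)|\le C(y_0)\,|\theta-\theta_1|\,|\theta-\theta_2|\,|\theta-\theta_3|.
\]
To see this, identify the circle with the unit circle of $\mathbb C$. Then $\theta\ell(\theta)$ is the quadratic interpolant of $\theta g(\theta)$, whose third divided differences are bounded.

For a triangle $J$, choose one node in each of its three arcs. This gives $\epsilon_{Z_J}(y_0)\le C(y_0)hL_J^2$, where $L_J$ is the length of the part of the circle spanned by the chain which $J$ splits. The same bound holds for the sides of $J$. In each round of the triangulation, $\sum L_J\le4\pi$. So the sum of $\epsilon_{Z_J}(y_0)$ over all triangles and diagonals is at most $C(y_0)h\log(1/h)$.

By Proposition \ref{p1}(b) and upper semicontinuity, the two sums in \eqref{split} contribute at most $C(y_0)h\log(1/h)+o(1)$ to $r^{2-m}D(\chi_r)$ as $r\to0$. Define $R_w$ like $R_Z$, with $w$ in place of $d_Z^2$. To prove \eqref{claim}, it remains to show that
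\begin{equation}\label{Rw}
r^{2-m}R_w(s;\chi_r)=2\rho_0\,\sigma I(\sigma g)+o(1),\qquad\sigma=\sgn s.
\end{equation}
Here and in Steps 3 and 4 the subdivision is fixed and constants may depend on it. The symbol $o$ refers to $r\to0$, uniformly in $|s|\le r^2$.

\vskip6pt\noindent\textbf{Step 3}. \textit{The shape of $w$.}
For $y'\in E$ and $y$, both within $4r$ of $y_0$, we have uniformly
\begin{equation}\label{lin}
d_i(s,y)^2-d(0,y')^2=2\rho_0\min_{\theta\in\Theta_i}\{\langle\theta,y-y'\rangle+sg(\theta)\}+o(|y-y'|+|s|).
\end{equation}
Indeed, uniformly in $z$,
\[
\phi(s,z,y)-\phi(0,z,y')=\langle\theta(z,y_0),y-y'\rangle+sg(z)+o(|y-y'|+|s|).
\]
For the lower bound, take $z\in Z_i$ attaining $d_i(s,y)$. By compactness it is within $o(1)$ of $\Theta_i$, and $\phi(0,z,y')\ge d(0,y')$. For the upper bound, each point of $\Theta_i$ is within $o(1)$ of some $z\in Z_i$ with $\phi(0,z,y')=d(0,y')$. This holds because $\Theta(\cdot)$ is continuous on $E$ and $\Theta_i$ is the closure of its part in the open arc. Squaring gives \eqref{lin}.

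Write $y=(\zeta,v)$ and $y'=(\zeta',v')$ in $\Pi^\perp\times\Pi$. The component $\langle\theta,\zeta-\zeta'\rangle$ is the same for all $\theta$ on the circle. By \eqref{lin}, Lemma \ref{l1}(c) and compactness of the unit circle of $\Pi$, the vector $(d_i(s,y)^2)_i$ is unimodal, and so $w(s,y)=0$, unless
\begin{equation}\label{cone}
|v-v'|\le C|s|+o(1)|\zeta-\zeta'|.
\end{equation}
If $s=0$ and $y\in E$, then all the $d_i$ are equal, by \eqref{lin} with $y'=y$. Such a vector is not unimodal, so \eqref{cone} holds. Thus $E\cap\{|y|\le4r\}$ is a graph, with Lipschitz constant $o(1)$, over a compact set $E'\subset\Pi^\perp$. As $E$ has density one at $y_0$, the set $\{|\zeta|\le4r\}\setminus E'$ has measure $o(r^{m-2})$.

\vskip6pt\noindent\textbf{Step 4}. \textit{Proof of \eqref{Rw}.}
Take a Whitney partition of unity $(\eta_j)$ on $\Pi^\perp$ \cite[Section 1.4]{Ho}. It is subordinate to balls of bounded overlap, with centres $\zeta_j$ and radii $r_j=\{|s|+\dist(\zeta_j,E')\}/4$, and $\|\eta_j\|_{r_j}\le C$. For $m=2$ there is a single term, $\eta_1=1$. Only balls meeting $\{|\zeta|\le r\}$ matter, and they lie in $\{|\zeta|\le3r\}$.

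By \eqref{cone}, the functions $w(s',\cdot)\chi_r\eta_j$ with $|s'|\le|s|$ are all supported in one ball of radius $Cr_j$. Insert a cut-off of that ball and apply Proposition \ref{p1}(a) to each of the other terms of \eqref{split}. This gives
\begin{equation}\label{third}
\Big|\frac{\mathrm d^3}{\mathrm ds'^3}\int w(s',\cdot)\chi_r\eta_j\dd\vol\Big|\le Cr_j^{m-2}\qquad(|s'|\le|s|),
\end{equation}
and hence $|R_w(s;\chi_r\eta_j)|\le Cr_j^{m-2}$. The balls with $\dist(\zeta_j,E')>|s|$ miss $E'$, so together they contribute $o(r^{m-2})$.

For each of the other $O((r/|s|)^{m-2})$ balls, use \eqref{lin} with $y'\in E$ such that $|\zeta'-\zeta_j|\le|s|$. Integrating first over $v$, we get, uniformly for $0\le\tau\le1$,
\[
\int w(\tau s,\cdot)\chi_r\eta_j\dd\vol=2\rho_0\tau^3|s|^3I(\sigma g)\int\chi_r(\zeta,0)\eta_j(\zeta)\dd\zeta+o(|s|^{m+1}).
\]
By \eqref{third}, the third $\tau$-derivative of the error is $O(|s|^{m+1})$. By interpolation, its first two derivatives at $\tau=0$ are $o(|s|^{m+1})$. Therefore
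\[
R_w(s;\chi_r\eta_j)=2\rho_0\,\sigma I(\sigma g)\int\chi_r(\zeta,0)\eta_j(\zeta)\dd\zeta+o(|s|^{m-2}).
\]
These $\eta_j$ sum to $1$ on $E'$. Summing over $j$ proves \eqref{Rw}, and with it \eqref{claim}.

\vskip6pt\noindent\textbf{Step 5}. \textit{Conclusion.}
If $\sigma=\sigma'$, then letting $h\to0$ in \eqref{claim} gives $D=0$. The sequences were arbitrary, so the one-sided limits $R(0\pm;\psi)$ exist. This proves \eqref{expansion} along each ray. Since $F_\mu$ is $C^{2,1}$, the functions
\[
u\mapsto t^{-3}\{F_\mu(\exp_{x_0}tu)-F_\mu(x_0)-t^2\langle\Psi_\mu u,u\rangle\}
\]
are uniformly Lipschitz on the unit ball. So they converge uniformly as $t\downarrow0$, and their limit $P_\mu+K_\mu$ is continuous.

The contribution of $\psi$ to the even part $K_\mu(e)$ is $\frac12\{R(0+;\psi)-R(0-;\psi)\}$. Take $\sigma=1$ and $\sigma'=-1$ in \eqref{claim}. It shows that the limit \eqref{kappa} exists and equals $\varpi(y_0)/(2\rho_0)$, which gives \eqref{K}.

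Where $g$ is affine on $\Theta(y_0)$ we have $\epsilon=0$, so $\kappa=0$ almost everywhere. If $g$ is not affine on $\Theta(y_0)$, then it is not affine on some four of its points. Choose subdivisions whose first diagonal joins the arcs containing two opposite points of these four. By Lemma \ref{l1}(b) and Fatou's lemma, $\kappa(y_0,e)$ is at least the quantity \eqref{four} for the four points, which is positive. \hfill$\square$

\section{Proof of Theorem 2}

\subsection{A lemma on minimisers}

Work in a smooth chart centred at $x_0$, and identify $\R^m$ with $\T_{x_0}(\M)$ by its differential. Let $\hat u_n$ represent $\hat\xi_n$. Put $X_n=n^{-1/2}\sum_{i\le n}\exp_{x_0}^{-1}(\xi_i)$, so that $X_n\overset d\to\mathfrak N_m(0,V_0)$, and let
\[
\mathbb G_n(u)=\sqrt n\{(F_n-F_\mu)(u)-(F_n-F_\mu)(0)\}.
\]
The loss is uniformly Lipschitz in $u$. Under (ii) it is almost surely differentiable at $0$, with gradient $-2\exp_{x_0}^{-1}(\xi_i)$. By Lemma 19.31 and the proof of Corollary 5.53 in van der Vaart \cite{vdV}, for small $\delta$, any $\delta_n\downarrow0$ and any fixed $L$,
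\begin{equation}\label{emp}
\mathbb E\sup_{|u|\le\delta}|\mathbb G_n(u)|\le C\delta,\qquad
\sup_{|h|\le L}\big|\delta_n^{-1}\mathbb G_n(\delta_nh)+2\langle X_n,h\rangle\big|\overset p\to0.
\end{equation}
The next lemma is a standard consequence; compare \cite{EH,N}.

\begin{lemma}\label{l2}
Assume (i) and (ii). Let $p>2$, $c>0$ and $\beta=1/(2p-2)$.

(a) If $F_\mu(u)-F_\mu(0)\ge c|u|^p$ near $0$, then $\hat u_n=O_p(n^{-\beta})$.

(b) Suppose that $F_\mu(u',s)-F_\mu(0)=Q(u')+c|s|^p+o(|u'|^2+|s|^p)$, where $Q$ is a positive definite quadratic form on $\R^{m-1}$. Let $e=\partial/\partial s$ at $x_0$. Then
\[
n^\beta\exp_{x_0}^{-1}(\hat\xi_n)\overset d\to\sgn(X)\Big(\frac{2|X|}{pc}\Big)^{2\beta}e,\qquad X\sim\mathfrak N_1(0,\langle V_0e,e\rangle).
\]
\end{lemma}

\begin{proof}
Let $\delta_n=n^{-\beta}$, so that $\delta_n^{p-1}=n^{-1/2}$. By consistency we may restrict to the neighbourhood where the growth bound holds. If $2^j\delta_n<|\hat u_n|\le2^{j+1}\delta_n$, then $|\mathbb G_n(\hat u_n)|\ge c\sqrt n(2^j\delta_n)^p$. By \eqref{emp} and Markov's inequality this has probability at most $C2^{-j(p-1)}$. Summing over large $j$ proves (a).

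In (b), part (a) applies, and uniformly for bounded $h=(h',s)$,
\[
\delta_n^{-p}\{F_n(\delta_nh)-F_n(0)\}=\delta_n^{2-p}Q(h')(1+o(1))+c|s|^p-2\langle X_n,h\rangle+o_p(1).
\]
At the minimiser this is non-positive, which forces $h'=o_p(1)$. Its last coordinate then minimises the strictly convex function $c|s|^p-2s\langle X_n,e\rangle$ up to $o_p(1)$. So it is within $o_p(1)$ of the exact minimiser, which has the stated limit.
\end{proof}

\subsection{Proof of Theorem 2}

Use normal coordinates and put $\hat h_n=n^{1/4}\hat u_n$. It minimises $H_n(h)=n^{3/4}\{F_n(n^{-1/4}h)-F_n(0)\}$. By \eqref{emp}, uniformly for bounded $h$,
\[
H_n(h)=n^{3/4}\{F_\mu(n^{-1/4}h)-F_\mu(0)\}-2\langle X_n,h\rangle+o_p(1).
\]

(a) Let $e\in\ker\Psi_\mu$ be a unit vector. As the Hessian is Lipschitz, $|\partial_eF_\mu(u)|\le C|u|^2$. On the event $|\hat h_n|\le\epsilon$, we have for both signs
\[
0\le H_n(\hat h_n\pm\epsilon e)-H_n(\hat h_n)\le4C\epsilon^3\mp2\epsilon\langle X_n,e\rangle+o_p(1).
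\]
So $|\langle X_n,e\rangle|\le2C\epsilon^2+o_p(1)$ on that event. Since $\langle X_n,e\rangle$ has a non-degenerate normal limit, (a) follows.

(b) Suppose that $K_\mu>|P_\mu|$ on $\ker\Psi_\mu\setminus\{0\}$. In \eqref{expansion}, the cubic term is then positive in a cone about the kernel, and the quadratic term dominates outside that cone. So Lemma \ref{l2}(a) applies with $p=3$.

Otherwise $P_\mu(e)+K_\mu(e)\le0$ for some unit vector $e$ in the kernel. For fixed $L,t>0$,
\[
\inf_{|h|\le L}H_n(h)\ge-2L|X_n|+o_p(1),\qquad H_n(te)\le-2t\langle X_n,e\rangle+o_p(1).
\]
Letting $n\to\infty$ and then $t\to\infty$ gives $\liminf_n\mathbb P\{|\hat h_n|>L\}\ge\frac12$ for every $L$. Hence $\hat h_n$ is not tight. \hfill$\square$

\section{Proof of Theorem 3}

We compute $F_\mu(r,s)$ for $|r|\le\pi$ and $0\le s\le\pi$. This suffices because reflection in the second coordinate is an isometry preserving $\psi$.

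Let $[b]$ be the distance from $b$ to $2\pi\mathbb Z$. For $|a-r|\le\pi$ and $t=\pi-|a-r|$,
\begin{align*}
\rho((r,s),(a,b))^2&=\min\{(\pi-t)^2+[b-s]^2,\ (\pi+t)^2+[b+s]^2\}\\
&=(a-r)^2+[b-s]^2-\big([b-s]^2-[b+s]^2-4\pi t\big)_+.
\end{align*}
The first two terms integrate to $2\pi^2/3-\cos r-2\alpha\cos s$. The function $([b-s]^2-[b+s]^2)/(4\pi)$ is odd in $b$. For $0\le b\le\pi$ its value at $-b$ is
\[
T(b)=\pi^{-1}\min\{bs,(\pi-b)(\pi-s)\}.
\]
This is a tent function of height $\tau=s(\pi-s)/\pi\le\pi/4$, so it carries the uniform law on $[0,\pi]$ to the uniform law on $[0,\tau]$. Each $t$ corresponds to two values of $a$, and the positive part integrates to
\begin{align*}
&\frac1\pi\int_0^\pi\!\!\int_0^{T}(T-t)(2+2\alpha\cos b-\cos r\cos t)\dd t\dd b\\
&\qquad=\frac{\tau^2}3+\frac\alpha\pi\int_0^\pi T^2\cos b\dd b-\Big(1-\frac{\sin\tau}\tau\Big)\cos r.
\end{align*}
Integration by parts gives $\int_0^\pi T^2\cos b\dd b=2l(s)/\pi$, where
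\[
l(s)=(\pi-2s)\sin s-s(\pi-s)\cos s,\qquad l'(s)=(\pi\tau-2)\sin s.
\]
Hence $F_\mu(r,s)=f(s)+(1-\cos r)\sin\tau/\tau$, with
\[
f(s)=\frac{2\pi^2}3-2\alpha\cos s-\frac{2\alpha}{\pi^2}\,l(s)-\frac{\tau^2}3-\frac{\sin\tau}\tau.
\]

For our value of $\alpha$,
\begin{equation}\label{fprime}
3f'(s)=\Big(1-\frac{\pi\tau}{\pi^2+2}\Big)\sin s-\Big(1-\frac{2s}\pi\Big)q(\tau),\qquad q(\tau)=2\tau+3\frac{\mathrm d}{\mathrm d\tau}\frac{\sin\tau}\tau.
\end{equation}
The alternating series gives $\tau\le q(\tau)\le\tau+\tau^3/10$. For $\pi/2\le s<\pi$ it is immediate that $f'>0$. For $0<s<\pi/2$ we have $\sin s\ge s-s^3/6\ge\tau$ and $\tau^2\le\tau\le s$, so
\[
3f'(s)\ge\tau\Big(1-\frac s\pi\Big)-\tau\Big(1-\frac{2s}\pi+\frac s{10}\Big)=\tau s\Big(\frac1\pi-\frac1{10}\Big)>0.
\]
Thus $(0,0)$ is the unique minimiser.

Expanding \eqref{fprime} gives $3f'(s)=\{3/\pi-\pi/(\pi^2+2)\}s^2+O(s^3)$. Therefore
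\[
F_\mu(r,s)-F_\mu(0,0)=\tfrac12r^2+c|s|^3+o(r^2+|s|^3),\qquad c=\frac{2(\pi^2+3)}{9\pi(\pi^2+2)},
\]
which agrees with \eqref{KK}. The variance of $b\in(-\pi,\pi)$ under $\mu$ is $\pi^2/3-2\alpha$. Lemma \ref{l2}(b) with $p=3$ completes the proof. \hfill$\square$

\section{Proof of Theorem 4}

We construct a family of points with four minimal geodesics which appear at different positions of the base point. Averaging their cubic terms produces any power $p\ge3$. A thin layer of mass across a regular part of the cut locus then removes the smooth part of $F_\mu$ in one direction, by the mechanism of \cite{HH}.

\subsection{An elementary lemma}

\begin{lemma}\label{l3}
Let $\phi_1,\dots,\phi_4$ be smooth functions of $(\lambda,v)\in\R^d\times\R^2$. Suppose that at the origin they are equal and their $v$-gradients are the vertices of a square, in cyclic order. Let $\Delta(\lambda)$ be the value of $\phi_1-\phi_2$ at the unique small $v$ where $\phi_2=\phi_3=\phi_4$. If $\chi(\lambda,v)\ge0$ is smooth, has sufficiently small support in $v$, and $\chi(0)>0$, then for small $\lambda$ and either sign
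\[
\int\chi\min_i\phi_i\dd v=S_\pm(\lambda)+B(\lambda)\{\pm\Delta(\lambda)\}_+^3,
\]
where $S_\pm$ and $B\ge0$ are smooth and $B(0)>0$. The range of $\lambda$ does not depend on $\chi$.
\end{lemma}

\begin{proof}
Use \eqref{W} with $k=4$ and the diagonal $13$. The integral of a minimum of two or three of the $\phi_i$ is smooth in $\lambda$, as one sees by taking their differences as coordinates. By Lemma \ref{l1}(b), what remains is the $\chi$-weighted volume of the set of $(v,l)$ where the four functions $t_i=(-1)^i(l-\phi_i)$ are non-negative.

The functions $t_2,t_3,t_4$ are coordinates in $(v,l)$. By Taylor's formula $t_1=\Delta-\sum_{i\ge2}\alpha_it_i$, where the $\alpha_i$ are smooth and equal $1$ at the origin. In the coordinates $\alpha_it_i$, the set is the standard simplex scaled by $\Delta$, and it is empty if $\Delta<0$. Rescaling gives the formula with the plus sign. The other follows from $\Delta_+^3=\Delta^3+(-\Delta)_+^3$.
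\end{proof}

\subsection{Proof of Theorem 4}

\noindent\textbf{Step 1}. \textit{A flat model.}
Write points of $\R^m$ as $y=(a,b,\zeta)$, with $\zeta=(z,w)\in\R\times\R^{m-3}$. Let $N$ be the orientable flat manifold obtained as the quotient by
\[
\sigma(a,b,z,w)=(a+2\pi,-b,-z,w),\qquad\tau(a,b,z,w)=(a,b+2\pi,z,w).
\]
Put $x_0=0$, $y_1=(0,\pi,0,0)$, $y_2=(\pi,\pi,1,0)$ and $y_3=(\pi,\pi,0,0)$. There are two minimal geodesics from $x_0$ to $y_1$, and four to each of $y_2$ and $y_3$. These ten segments form an embedded graph $G$.

Write $s$ for the second coordinate of $x$ and $x'$ for the others. For $x$ near $x_0$ and $y$ near $y_1$,
\begin{equation}\label{two}
\rho(x,y)^2=|y-x|^2-4\pi(b-\pi-s)_+.
\end{equation}
For $y$ near $y_2$ or $y_3$ we have $\rho^2=\min_i\phi_i$, where $\phi_1,\dots,\phi_4$ are the squared Euclidean distances from $y$ to $x,\tau x,\tau\sigma x,\sigma x$. Lemma \ref{l3} applies after a translation, with $v=(a,b)$ and $\lambda=(x,\zeta)$. Since $\phi_1-\phi_2+\phi_3-\phi_4=-8\pi s$, we have $\Delta=-8\pi s$.

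\vskip6pt\noindent\textbf{Step 2}. \textit{Changing one branch near $y_3$.}
Let $k(z)=\sgn(z)e^{-1/|z|}$, and let $\gamma$ be the segment from $0$ to $y_3$ in $\R^m$. For small $\epsilon>0$, use the method of characteristics to solve $|\nabla V|=1$, with $V=|y|+\epsilon k(z)$ on the hyperplane $a+b=2\pi$. The solution close to $|y|$ exists on a fixed neighbourhood of $\gamma\cap\{|y|\ge1\}$, and tends to $|y|$ in $C^\infty$ as $\epsilon\to0$. Along $\gamma$ it agrees with $|y|$ to first order.

Put $U=|y|+\vartheta(|y|)(V-|y|)$, where $\vartheta$ is smooth, equals $0$ on $[0,2]$ and equals $1$ on $[3,\infty)$. Then $|\nabla U|=1$ outside $2\le|y|\le3$. Multiply the metric by $1+\chi_0(|\nabla U|^2-1)$, where $\chi_0$ is a cut-off of a thin tube and equals $1$ near $\gamma$. This leaves the metric flat near $x_0$, near the $y_i$, and near the other nine segments. Near $\gamma$, the function $U$ has unit gradient in the new metric, so its gradient lines are geodesics from $x_0$ of length $U$.

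As $\epsilon\to0$ the new metric tends to the flat one in $C^\infty$, and minimal geodesics converge to flat minimal geodesics, which have no conjugate points. By the implicit function theorem we can therefore fix $\epsilon$ so small that the description in Step 1 persists, with one change. Near $(x_0,y_3)$, the function $\phi_1$ is replaced by a smooth function, $C^1$-close to it, with $\phi_1(x_0,y)=V(y)^2$. At $x=x_0$ the other three branches are equal at $(\pi,\pi,\zeta)$, which lies on the hyperplane. So near $y_3$
\begin{equation}\label{defect}
\Delta(x,\zeta)=A(\zeta)k(z)+L_\zeta(x)+O(|x|^2),
\end{equation}
where $A$ is smooth and positive, and the linear form $L_\zeta$ is close to $-8\pi s$. The minimal geodesics from $x_0$ to the $y_i$ are still the edges of $G$.

\vskip6pt\noindent\textbf{Step 3}. \textit{Transfer to the given manifold.}
A regular neighbourhood $O$ of $G$ in $N$ is an orientable manifold obtained from a ball by attaching $1$-handles. As $m\ge3$, it embeds in $\R^m$, hence in a chart of the given manifold. Choose open sets $G\subset O_1\Subset O_2\Subset O$. Give the manifold a smooth metric which equals that of $N$ on $O_1$ and dominates it on $O_2$. Make it so large between them that every curve from $O_1$ to the complement of $O_2$ has length greater than $10$. Distances from points near $x_0$ to points near $x_0,y_1,y_2,y_3$ are then those of $N$. This metric does not depend on $\beta$.

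\vskip6pt\noindent\textbf{Step 4}. \textit{A term of order $p=1+1/(2\beta)\ge3$.}
We find a smooth probability density $\mu_2$ such that, near $x_0$,
\begin{equation}\label{SH}
F_{\mu_2}=S+H,\qquad H\ge0,\qquad H(x)=H_0(x)+o(|x|^p).
\end{equation}
Here $S$ is smooth, and $H_0$ is continuous, even, homogeneous of degree $p$, and positive near the direction $\partial/\partial s$.

For $p=3$, take a smooth bump at $y_2$. Averaging the two formulas of Lemma \ref{l3} gives $H=\frac12|8\pi s|^3\int B\dd\zeta$.

For $p>3$, take the density
\[
\chi(y)\,|k(z)|^{p-4}k'(z)=\chi(y)\,z^{-2}e^{-(p-3)/|z|},
\]
where $\chi$ is a suitably normalised bump at $y_3$. This density is $C^\infty$. Apply Lemma \ref{l3} to $\chi$, with the minus sign for $z>0$ and the plus sign for $z<0$, and substitute $t=k(z)$. This gives $F_{\mu_2}=S+H$, with
\[
H(x)=\iint B(x,\zeta)\{-\sgn(t)\Delta(x,\zeta)\}_+^3\,|t|^{p-4}\dd t\dd w.
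\]
By \eqref{defect}, only $|t|\le C|x|$ contributes. On that range $z\to0$ as $x\to0$, and $\Delta=A(0,w)t+L_{(0,w)}(x)+o(|x|)$. So \eqref{SH} holds with
\[
H_0(x)=\int_0^1(1-t)^3t^{p-4}\dd t\int B(0,(0,w))\,A(0,w)^{3-p}\,|L_{(0,w)}(x)|^p\dd w.
\]
When $m=3$ there is no integral in $w$.

\vskip6pt\noindent\textbf{Step 5}. \textit{Removal of the smooth part.}
Fix a box $\{|x'|\le r_1,\ |s|\le r_1\}$ in which distances are Euclidean and on which \eqref{two} and \eqref{SH} hold. Let $S_0$ be $S$ minus its affine Taylor polynomial at $0$, and put
\[
\Phi(x)=(1-\eta)|x|^2+\eta S_0(x).
\]
For small $\eta>0$ the eigenvalues of the Hessian of $\Phi$ lie in $[1,3]$. The function $\Phi(\cdot,s)$ has a unique minimiser $\pi_0(s)$, which is interior and smooth in $s$, with $\pi_0(0)=0$ and $\pi_0'=O(\eta)$. The function $\varphi(s)=\Phi(\pi_0(s),s)$ satisfies $\varphi(0)=\varphi'(0)=0$ and $1\le\varphi''\le3$. For small $\eta$, the vector $e_0=(\pi_0'(0),1)$ has $H_0(e_0)>0$. Choose $0<\ell\le\eta$ so small that $H(\pi_0(s),s)>0$ for $0<|s|\le\ell$.

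Let $0\le\chi_1\le1$ be smooth, equal to $1$ near $0$ and supported in $(-\ell,\ell)$. Put $q=\chi_1\varphi''/(4\pi)$ and $\delta=\int q\le\ell$. Let $\mu_1$ be the law near $y_1$ whose density is $q(b-\pi)/\delta$ times a fixed smooth probability density in the other variables. By \eqref{two},
\[
\delta F_{\mu_1}(x)=\delta|x|^2-\varphi_1(s)+\text{an affine function},
\]
where $\varphi_1''=\chi_1\varphi''$ and $\varphi_1(0)=\varphi_1'(0)=0$. The affine function has slope $O(\delta)$.

Let $\mu_0$ be a smooth radial probability density of radius $\ell$ centred at a point $x_*$, and set
\[
\mu=(1-\eta-\delta)\mu_0+\delta\mu_1+\eta\mu_2.
\]
Since $F_{\mu_0}(x)=|x|^2-2\langle x_*,x\rangle+\text{constant}$, we can choose $x_*=O(\eta)$ so that the linear terms cancel. Then, on the box,
\begin{equation}\label{final}
F_\mu(x)-F_\mu(x_0)=\{\Phi(x)-\varphi(s)\}+\{\varphi(s)-\varphi_1(s)\}+\eta H(x).
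\end{equation}
All three terms are non-negative. The first vanishes only when $x'=\pi_0(s)$. The second is zero near $s=0$ and positive for $|s|\ge\ell$. The third is positive at $(\pi_0(s),s)$ for $0<|s|\le\ell$. So $x_0$ is the only minimiser in the box. Outside it $F_\mu\ge r_1^2/8$ for small $\eta$, whereas $F_\mu(x_0)=O(\eta)$. Thus $x_0$ is the unique Fr\'echet mean.

Finally, use the chart $(u',s)$ with $u'=x'-\pi_0(s)$. The first term in \eqref{final} is $Q(u')+o(|u'|^2)$, with $Q$ positive definite. For each $\epsilon'>0$, the function $H$ is $O(|u'|^p)=o(|u'|^2)$ on $\{|u'|\ge\epsilon'|s|\}$. On the complementary cone, the continuity of $H_0$ makes $H/|s|^p$ as close to $H_0(e_0)$ as we wish, when $\epsilon'$ and $x$ are small. Hence
\[
F_\mu-F_\mu(x_0)=Q(u')+\eta H_0(e_0)|s|^p+o(|u'|^2+|s|^p).
\]
As $\mu$ has a density, $V_0$ is non-singular. Lemma \ref{l2}(b) now gives the theorem, with $e$ a positive multiple of $e_0$. \hfill$\square$

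\end{document}
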